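\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathrm{St}}
\newcommand{\dist}{\mathrm{dist}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\textbf{Polynomial-Time Learning of Deep Tree Tensor Networks\\ from Random Samples}}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\textbf{\boldmath Tree tensor networks (TTNs) are trained on random labeled samples, but this learning problem is hard in the worst case. We show that a random perturbation of the target network removes the hardness. For fixed feature dimension $d$ and bond dimension $\chi\le d$ with $\chi\notin\{2,4,8\}$, a layerwise stochastic algorithm recovers every core of a perturbed balanced TTN, up to gauge, with time and sample size polynomial in the number of sites. It needs no initial guess and no queries, allows unknown product input densities that are bounded above and below, and uses only the order of magnitude of each label. Hidden cores are identified from their zero divisors. The excluded dimensions are those of the real division algebras.}

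\vspace{10pt}\hrule
\tableofcontents

\section{Introduction}

Supervised learning with a tensor network fits a function
\[
f(x)=\langle\Theta,\,x_1\otimes\cdots\otimes x_n\rangle ,\qquad x_i\in\R^d,
\]
to randomly drawn examples~\cite{SS}. If $\Theta$ is a tree tensor network (TTN) of fixed bond dimension, it has $d^n$ entries but only $O(n)$ parameters. The basic question is whether these parameters can be found at a cost polynomial in $n$.

In practice one uses first-order methods, often adapted to the quotient geometry of TTNs~\cite{UV,Klug}. Willner, Scharf, Uschmajew, Felser and Trenti~\cite{W} recently developed stochastic Riemannian optimizers of this kind. They applied them to balanced trees fed with patch embeddings, where $d=64$ exceeds the bond dimension $\chi\in\{12,32\}$. Their regret bound assumes that all iterates stay in a region where the loss is geodesically convex. It does not address how to reach such a region. No general answer is possible, since Furman et al.~\cite{Furman} show that TTNs include targets that are hard to learn from statistical queries.

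Published recovery guarantees use stronger access to the target or scale exponentially in $n$. Tree automata can be learned with queries~\cite{MW}, and TTN states from quantum copies~\cite{CC}. Iterative thresholding has been analyzed for dense measurements with $d^n$ entries each~\cite{RSS}. Riemannian completion of tensor trains is guaranteed from about $d^{n/2}$ entries~\cite{CLX}. An exception is bond dimension one, where taking logarithms makes the problem linear~\cite{GL}. We know of no published polynomial guarantee for learning deep TTNs of larger bond dimension from random samples.

Here we prove such a guarantee in the sense of smoothed analysis~\cite{ST}. Fix $d\ge\chi$ with $\chi\notin\{2,4,8\}$, take any balanced orthogonal TTN, and move each core to a random point within distance $\sigma$. Theorem~\ref{thm:main} recovers the resulting network, with high probability, from $n^{O(\log(2/\sigma))}$ samples and operations. The bound does not depend on the total norm $\|\Theta\|_F$, and the labels may be wrong by a factor of two.

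The proof has three ingredients. First, a generic core is determined by the pairs of vectors that it maps to zero. Near such a pair the mean of $\log|f|$ drops, whatever the unknown upper layers do. Second, once the layers below a core are known, reweighting the samples at four sites or fewer lets us prescribe the hidden inputs of that core. Third, we extract the core with an error \emph{linear} in the error of the lower layers, although that error is heavy-tailed. This last point matters because the tree has $\log_2n$ layers: a constant loss per layer is affordable, while a loss of a fixed power is not.

Several of the underlying ideas have precedents. Schapire~\cite{Schapire} learns scalar read-once formulas by conditioning random examples on a few variables. Nonlinear functions of the label are used to get past correlation-based methods in~\cite{CM}, and logarithms are used for rank one in~\cite{GL}.

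Sec.~\ref{sec:pre} sets up the learning problem. Sec.~\ref{sec:tools} develops the first two ingredients, and Sec.~\ref{sec:alg} gives the algorithm and the third. Sec.~\ref{sec:main} states the recovery theorem and two complementary lower bounds, and Sec.~\ref{sec:con} discusses what remains open. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Orthogonal tree tensor networks}

Fix a rooted binary tree whose leaves are the \emph{sites} $1,\dots,n$. Let $T$ be its set of inner nodes, $N$ its root and $T^*=T\setminus\{N\}$. The children of $t\in T$ are $t_L$ and $t_R$. The depth $D$ is the largest number of inner nodes on a path from the root to a site, so $n\le2^D$.

Let $2\le\chi\le d$. Put $\chi_i=d$ at sites, $\chi_t=\chi$ for $t\in T^*$, and $\chi_N=1$. An \emph{orthogonal TTN} is a tuple $\theta=(B_t)_{t\in T}$ of cores $B_t\in\St(\chi_{t_L}\chi_{t_R},\chi_t)$, that is, of matrices with orthonormal columns. An input $x$ consists of unit vectors $x_i\in\R^d$, the values of the local feature maps. Forward propagation computes
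\[
\phi_i=x_i,\qquad \phi_t=B_t^\top(\phi_{t_L}\otimes\phi_{t_R}),\qquad u_t=\phi_t/\|\phi_t\|.
\]
Then $\phi_N=\langle\tau(\theta),x_1\otimes\cdots\otimes x_n\rangle$ for a tensor $\tau(\theta)$ of Frobenius norm one. The model is $f=R\phi_N$, where $R>0$ is the total norm. Contracting everything outside the subtree of $t$ gives the backpropagated vector $\bar\phi_t$, with $\phi_N=\langle\bar\phi_t,\phi_t\rangle$ and $\bar\phi_N=1$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_k$ for the $k$-th largest singular value. A \emph{gauge} consists of matrices $A_t\in\mathrm O(\chi_t)$, with $A_i=I$ at sites. Replacing each $B_t$ by $(A_{t_L}\otimes A_{t_R})^\top B_tA_t$ changes $\tau(\theta)$ only by the sign $A_N$. We measure recovery by
\[
\dist(\theta,\tilde\theta)=\min_{A}\max_{t\in T}\big\|\tilde B_t-(A_{t_L}\otimes A_{t_R})^\top B_tA_t\big\| .
\]
Exchanging one core at a time gives $\min_\pm\|\tau(\tilde\theta)\pm\tau(\theta)\|_F\le n\,\dist(\theta,\tilde\theta)$.

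\subsection{Learning from random samples}

A \emph{zero divisor} of a core $B$ is a pair of real unit vectors $(a,b)$ with $B^\top(a\otimes b)=0$. The learner knows the tree, $d$, $\chi$, and numbers $K\ge1$ and $\beta\in(0,1]$ for which the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item The cores of the target $\theta$ are independent. Each has density at most $K$ with respect to the invariant probability measure on its Stiefel manifold. If $\chi\in\{2,4,8\}$, we also require that almost surely every core has a zero divisor. The norm $R$ is arbitrary and unknown.
\item The input law $P$ does not depend on $\theta$. With densities taken relative to the uniform probability measure on the spheres, one of two cases applies:
\begin{enumerate}[label=(\roman*)]
\item the sites are independent and have unknown densities with values in $[\beta,1/\beta]$;
\item for every set $\mathcal I$ of at most four sites, $x_{\mathcal I}$ has a conditional density $p_{\mathcal I}\ge\beta^4$ given the other sites, and the learner can evaluate it.
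\end{enumerate}
\item Given the target, the learner receives independent copies of $(x,Y)$, where $x\sim P$ and
\[
Y=\log|f(x)|+\xi,\qquad |\E[\xi\mid x]|\le1,\qquad \E[\xi^2\mid x]\le n .
\]
\end{enumerate}
Uniformly random cores have $K=1$. Cores drawn uniformly from balls of radius $\sigma\le1$ around arbitrary centers have $K=(2/\sigma)^{O(1)}$ for fixed $d$ and $\chi$. Case (ii) allows dependent inputs, such as known Markov random fields with bounded degree and bounded potentials. Assumption (A3) holds for exact labels, and also when only the integer nearest to $\log|f(x)|$ is reported.

We count real arithmetic operations. Elementary functions, Gaussian and uniform draws, evaluations of $p_{\mathcal I}$, and singular value decompositions of bounded size have unit cost. The letter $C$ denotes constants that depend only on $d,\chi,\beta$ and may change from line to line. We write $\E_x$ for expectation under $P$ with the target fixed, and $\E_\theta$ for expectation over the target.

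\subsection{Classical results}

Besides basic semialgebraic geometry~\cite[Ch.~2]{BCR}, we use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item A bilinear map $\R^k\times\R^k\to\R^k$ without zero divisors exists only for $k\in\{1,2,4,8\}$~\cite{BM,Kervaire}.
\item Let $X$ be a smooth irreducible complex projective variety that spans its ambient space. A general linear subspace of codimension $k\le\dim X$ meets $X$ transversally and is spanned by the intersection. The intersection is irreducible if $k<\dim X$. This follows by iterating~\cite[Thm.~17.16, Prop.~18.10]{Harris}.
\item If $\mu$ is a nondegenerate Gaussian measure and $F\ne0$ is a polynomial of degree at most four, then $\mu(|F|\le z\|F\|_{L^2(\mu)})\le Cz^{1/4}$ for all $z>0$~\cite[Thm.~8]{CW}.
\end{enumerate}

\section{Tools}\label{sec:tools}
\subsection{Zero divisors and condition numbers}

Let $B\in\St(k_1k_2,k)$ with $k_1,k_2\ge\max\{k,2\}$, and put $r=k_1k_2-k$. Let $\zeta(B)$ be the maximum of $\sigma_r([a_1\otimes b_1,\dots,a_r\otimes b_r])$ over all $r$-tuples of zero divisors, with $\zeta(B)=0$ if there are none. Thus $\zeta(B)>0$ means that the zero divisors span $\ker B^\top$, so that they determine $B$ up to a gauge on its output.

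\begin{lemma}\label{lem:zero}
Unless $k_1=k_2=k\in\{2,4,8\}$, every $B$ has a zero divisor. In all cases, almost every $B$ that has a zero divisor satisfies $\zeta(B)>0$.
\end{lemma}

We attach three condition numbers to each node. Write $B[a]=B^\top(a\otimes I)$ and
\[
\nu(B)=\min_{\|a\|=\|b\|=1}\max\{\|B^\top(a\otimes I)\|,\|B^\top(I\otimes b)\|\}.
\]
For $t\in T^*$ with parent $p$ and sibling $t'$, reshape the unit vector $B_p\bar\phi_p/\|\bar\phi_p\|$ into the matrix $Q_t(x)\in\R^{\chi_t\times\chi_{t'}}$, so that
\begin{equation}\label{eq:Q}
\phi_N=\|\bar\phi_p\|\;\phi_t^\top Q_t\,\phi_{t'} .
\end{equation}
At the root put $Q_N=1$. Define
\begin{gather*}
\kappa_t=\frac1{\zeta(B_t)\nu(B_t)},\qquad \gamma_t(x)=\frac1{\sigma_{\chi_t}(Q_t(x))},\\
\lambda_t(x)=\max\Big\{\frac1{\|B_t^\top(u_{t_L}\otimes u_{t_R})\|},\ \frac1{\sigma_{\chi_t}(B_t[u_{t_L}])}\Big\}.
\end{gather*}
These numbers are at least one and gauge invariant. So is $G_t=\kappa_t\exp(\E_x\log\gamma_t(x))$.

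\begin{lemma}\label{lem:mom}
There is $s_0=s_0(d,\chi)\in(0,1]$ such that the following holds under (A1) for every fixed $x$. Almost surely $f(x)\neq0$, and $\kappa_t,\lambda_t(x),\gamma_t(x)$ are defined and finite. Given all cores except $B_t$, the means of $\kappa_t^{s_0}$ and $\lambda_t(x)^{s_0}$ are at most $CK$. For $t\in T^*$, given all cores except that of its parent, the mean of $\gamma_t(x)^{s_0}$ is at most $CK$.
\end{lemma}

From now on we fix
\[
J=4d^2,\qquad \ell=2J+1,\qquad s=s_0/(3\ell).
\]

\subsection{Steering hidden features}

For a node $v$, let $i(v)$ be the site reached by always descending to the right. Suppose that we have estimated cores $\tilde B_t$ in the subtree of $v$, with normalized features $\tilde u_t$ (set to zero if the feature vanishes). Define $M_i=S_i=I$ at sites, and
\[
M_v=B_v[u_{v_L}]\,M_{v_R},\qquad S_v=S_{v_R}\,\tilde B_v[\tilde u_{v_L}]^+ ,
\]
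where $+$ denotes the pseudoinverse. Then $\|M_v\|\le1$, and $\phi_v$ is a scalar multiple of $M_vx_{i(v)}$. The scalar, $M_v$ and $S_v$ do not depend on $x_{i(v)}$. The learner can compute $S_v$, and the next lemma shows that it is an approximate right inverse of $M_v$. An input with $x_{i(v)}$ parallel to $S_va$ therefore has $\phi_v$ nearly parallel to $a$.

\begin{lemma}\label{lem:steer}
Let $0<h\le1$. Suppose that $\|\tilde B_t-B_t\|\le\eta_t$ and $\eta_t\ge h$ for all inner nodes $t$ in the subtree of $v$. Define
\begin{equation}\label{eq:e}
e_i=0\ \text{ at sites},\qquad e_t(x)=2\lambda_t(x)\big(\eta_t+e_{t_L}(x)+e_{t_R}(x)\big).
\end{equation}
If $e_v(x)\le1$, then
\[
\|\tilde u_v-u_v\|\le e_v,\qquad \|M_vS_v-I\|\le e_v,\qquad \|S_v\|\le1/h .
\]
If also $v\in T$, then $\|\tilde B_v^\top(\tilde u_{v_L}\otimes\tilde u_{v_R})\|$ equals $\|B_v^\top(u_{v_L}\otimes u_{v_R})\|$ up to relative error $e_v/2$.
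\end{lemma}

\subsection{Logarithmic probes}\label{sec:probe}

The learner cannot choose inputs, but it can reweight them. Fix $t\in T$ and a resolution $h\in\{\frac12,\frac14,\dots\}$. Let $v_1=t_L$ and $v_2=t_R$. If $t$ has an inner sibling, let $v_3,v_4$ be its left and right children. If the sibling is a site, let $v_3$ be that site. This gives $q\in\{2,3,4\}$ nodes with disjoint subtrees.

Put $\mathcal I=\{i(v_1),\dots,i(v_q)\}$, and call the remaining inputs the \emph{background}. Abbreviate $M_j=M_{v_j}$ and $S_j=S_{v_j}$, and replace $S_j$ by zero if its norm exceeds $1/h$. These matrices depend only on the background.

For unit vectors $a\in\R^{\chi_{t_L}}$, $b\in\R^{\chi_{t_R}}$ and a scale $\rho\in[h,1]$, consider the Gaussian measure
\[
\mu=\bigotimes_{j=1}^q\mathcal N\big(S_jz_j,\ \rho_j^2(S_jS_j^\top+I)\big),\qquad
(z_j)=(a,b,0,0),\quad(\rho_j)=(\rho,\rho,1,1).
\]
It steers the inputs of $t$ towards $(a,b)$ and spreads out the feature of the sibling. Let $\omega$ be its density with respect to $\mu_0=\mathcal N(0,4h^{-2}I_d)^{\otimes q}$. Each factor of $\mu$ has a mean $\bar y$ of norm at most $1/h$ and a covariance between $h^2I$ and $2h^{-2}I$. Since $\|y\|^2/8-\|y-\bar y\|^2/4\le\|\bar y\|^2/4$, we get
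\[
\omega\le\Lambda:=16\,(2/h^2)^{4d}.
\]

A \emph{probe} draws a sample $(x,Y)$ and multiplies each $x_{i(v_j)}$ by an independent radius, distributed as the norm of a $\mathcal N(0,4h^{-2}I_d)$ vector. Call the results $y=(y_1,\dots,y_q)$. The probe returns
\[
Y'=Y+\sum_j\log\|y_j\|,\qquad W=\omega(y)\,U .
\]
In case (ii) of (A2), $U=1/p_{\mathcal I}$. In case (i), we keep the background fixed and generate fresh copies $y'$ of $y$ from new samples. Each is accepted with probability $\omega(y')/\Lambda$, and $\Lambda U$ is the number of trials up to and including the first acceptance.

The factor $U$ ensures that reweighting leaves the law of the background unchanged. The large unknown contribution of the background to $\log|f|$ then has the same mean for all $(a,b,\rho)$. Put $H(a,b,\rho)=\E[WY']$, and let $\hat H(a,b,\rho)=\sum WY'/\sum W$ be its estimate from $m$ independent probes.

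\begin{lemma}\label{lem:probe}
Fix a target for which $G_t$ and $V=\E_x\log^2(R/|f(x)|)$ are finite.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary estimated cores, $\Pr(|\hat H-H|>1)\le C\Lambda\,(n+V+\log^2h)/m$. A probe uses at most $C\Lambda$ samples on average.
\item Suppose that the error bounds of Lemma~\ref{lem:steer} hold in the subtrees of $v_1,\dots,v_q$. Call $x$ \emph{good} if $e_{v_j}(x)\le\frac12$ for all $j$, and assume
\begin{equation}\label{eq:good}
P(x\text{ is not good})\le\frac1{4\log_2(1/h)} .
\end{equation}
With $\Pi_j=M_jS_j$, set
\[
X_{a,b}(x)=\|B_t^\top(\Pi_1a\otimes\Pi_2b)\|,\qquad
\Delta(a,b,\rho)=\E_x\big[\mathbf 1_{\rm good}\log(1+X_{a,b}/\rho)\big].
\]
Then there is a number $c_t$, independent of $(a,b,\rho)$, such that
\[
|H(a,b,\rho)-c_t-\log\rho-\Delta(a,b,\rho)|\le\log(CG_t).
\]
\end{enumerate}
\end{lemma}

\section{Algorithm}\label{sec:alg}

By Lemma~\ref{lem:probe}, $H$ is small near the zero divisors of $B_t$. Algorithm~\ref{alg} looks for a well-conditioned family of such points and takes their orthogonal complement. The right scale $\rho$ is the typical steering error, which is unknown. At finer scales, a small fraction of the backgrounds can create a false minimum of $H$. The score $\Psi$ handles both difficulties: it is small only if $X_{a,b}$ is small for most backgrounds.

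\begin{algorithm}[ht]
\caption{Layerwise recovery of a TTN}\label{alg}
\begin{algorithmic}
\Require resolution $h$, batch size $m$, $h$-nets of the unit spheres with at most $(3/h)^d$ points
\For{$t\in T$ in order of decreasing distance from the root}
\State Compute $\hat H(a,b,\rho)$ from $m$ fresh probes, for all net points $a,b$ and $\rho\in\{1,\frac12,\dots,h\}$
\State $\Psi(a,b)=\min_\rho\big[\log\rho+J\,(\hat H(a,b,\rho)-\log\rho)\big]$
\State $r=\chi_{t_L}\chi_{t_R}-\chi_t$
\State Among matrices $Z=[a_1\otimes b_1,\dots,a_r\otimes b_r]$ of rank $r$ built from net points, minimize
\Statex \hfil$\max_i\Psi(a_i,b_i)-\log\sigma_r(Z)$
\State Let $\tilde B_t$ be an orthonormal basis of $(\operatorname{range}Z)^\perp$
\EndFor
\State\Return $\tilde\theta=(\tilde B_t)_{t\in T}$
\end{algorithmic}
\end{algorithm}

The central estimate says that one step loses only a factor, even if the steering error is controlled by nothing more than a small fractional moment.

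\begin{proposition}\label{prop:core}
In the situation of Lemma~\ref{lem:probe}(b), suppose that $|\hat H-H|\le1$ at all points used for $t$. Let $\delta\ge h$ satisfy $\E_x(e_{t_L}+e_{t_R})^s\le\delta^s$. Then there is $A\in\mathrm O(\chi_t)$ with
\[
\|\tilde B_t-B_tA\|\le C_1G_t^{\ell}\,\delta ,
\]
where $C_1\ge1$ depends only on $d,\chi,\beta$.
\end{proposition}

\section{Recovery guarantees}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $\varepsilon,\alpha\in(0,\frac12]$. For suitable $h$ and $m$, Algorithm~\ref{alg} can be run with at most
\begin{equation}\label{eq:cost}
\Big(\frac{(2K)^D}{\varepsilon\alpha}\Big)^{C}
\end{equation}
samples and operations, and returns $\tilde\theta$ with $\dist(\theta,\tilde\theta)\le\varepsilon$ with probability at least $1-\alpha$. The probability is over the target, the samples and the algorithm, and $C$ depends only on $d,\chi,\beta$.
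\end{theorem}

For a perfect binary tree, $(2K)^D=n^{1+\log_2K}$. More generally, on trees of depth $O(\log n)$ the cost is polynomial in $n$ for perturbations of fixed size, and quasi-polynomial for perturbations of inverse polynomial size.

Typical values of $f$ can be exponentially smaller than $R$, so a small Frobenius error alone says little about predictions. Recovery of the cores gives relative accuracy as well.

\begin{corollary}\label{cor}
Suppose that one exact label $f(x^0)$ with $x^0\sim P$ is also available. At a cost of the form~\eqref{eq:cost}, one can compute a model $\tilde f=\tilde R\tilde\phi_N$ such that, for every fixed input $x$, with probability at least $1-\alpha$,
\[
|\tilde f(x)-f(x)|\le\varepsilon|f(x)|,\qquad\|\tilde R\,\tau(\tilde\theta)-R\,\tau(\theta)\|_F\le\varepsilon R .
\]
By averaging, the same holds for $x$ drawn independently from any fixed test distribution.
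\end{corollary}

Two lower bounds show the roles of the logarithm and of the perturbation. Both use the standard orthogonality argument for statistical queries~\cite{Blum}, and part (b) is a continuous-input counterpart of the hardness in~\cite{Furman}. Say that a learner \emph{succeeds} if it outputs a unit tensor $\hat\Theta$ with $|\langle\hat\Theta,\tau(\theta)\rangle|\ge\frac12$.

\begin{proposition}\label{prop:low}
Let the inputs be uniform. Consider a learner that makes $M\ge1$ adaptive queries, each answered with an adversarial error of at most $\epsilon\le1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the cores are independent and uniform, and that the queries are correlations $\langle\tau(\theta),\Xi\rangle$ with $\|\Xi\|_F=1$. Then the success probability is at most $(M\epsilon^{-2}+4)\,d^{-n}$.
\item Suppose that the queries are arbitrary means $\E\,\psi(x,Y)$ with $|\psi|\le1$, and that $\xi$ is independent standard Gaussian noise. There is a finite family of targets such that, for a uniformly chosen member, the success probability is at most $CM\epsilon^{-1}2^{-n/4}$.
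\end{enumerate}
\end{proposition}

For uniform inputs, the population squared loss of a tensor $\Theta'$ is $d^{-n}\|\Theta'-R\tau(\theta)\|_F^2$. Its derivatives see $\tau(\theta)$ only through the correlations in (a). In the query model, squared-loss gradients therefore fail on targets that Algorithm~\ref{alg} learns from weighted means of logarithms.

\section{Conclusion}\label{sec:con}

Deep TTNs with randomly perturbed cores can be learned from random samples in polynomial time. No convexity assumption or initialization is needed, and the total norm plays no role. The algorithm determines the column space of one core at a time, and logarithmic depth keeps the accumulated error polynomial.

The exponent in~\eqref{eq:cost} grows with $d$ and $\chi$, so Algorithm~\ref{alg} is not a practical replacement for the optimizers of~\cite{W}. We have not proved that those optimizers converge globally, and Proposition~\ref{prop:low} does not rule this out for normalized minibatch updates. Our proof also leaves open trees of linear depth, feature maps with $d<\chi$, and inputs that do not cover the sphere. Finally, the division algebras form an open set of cores when $\chi\in\{2,4,8\}$. Whether perturbations of these can be learned efficiently would have to be decided by a different method.

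\appendix
\numberwithin{equation}{section}

\section{Geometry of a generic core}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
If $k<k_2$, then $B[a]$ has a kernel, and the case $k<k_1$ is symmetric. The case $k_1=k_2=k$ is (F1).

Let $X_B$ be the set of complex solutions of $B^\top(a\otimes b)=0$ in the Segre variety $\mathbb P^{k_1-1}\times\mathbb P^{k_2-1}$. The real points of a proper complex subvariety of a Grassmannian form a null set. Hence, for almost every $B$, (F2) shows that $X_B$ is a transversal section of dimension $k_1+k_2-2-k$ that spans the complex kernel of $B^\top$. Suppose that such a $B$ has a real zero divisor.

If the dimension is zero, then $k_1=k_2=k=2$ and $X_B$ consists of two points. One is real, so by conjugation both are, and they span the kernel.

Otherwise $X_B$ is irreducible. By transversality, near the real point it has a holomorphic parametrization that maps real parameters to real points. A linear form vanishing on all real zero divisors thus vanishes on an open subset of $X_B$. It then vanishes on $X_B$, and so on $\ker B^\top$. This proves $\zeta(B)>0$.
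\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $\St$ be one of the Stiefel manifolds that occur. It is compact, connected and real analytic. We first show that for any semialgebraic $g:\St\to[0,1]$, a small negative power of $g$ is integrable on $\{g>0\}$.

The Zariski closure of the graph of $g$ has dimension $\dim\St$. So some polynomial $\sum_jp_j(B)z^j$ vanishes on the graph but not on $\St\times\R$. Let $p$ be its lowest coefficient that is not identically zero on $\St$. Dividing by a power of $g$ gives $|p|\le Cg$ wherever $g>0$. By Weierstrass preparation, $p$ is locally a unit times a monic polynomial of some degree $j$ in one coordinate. Hence $|p|^{-s'}$ is locally integrable for $s'j<1$, and compactness proves the claim.

Now fix the unit vectors $u_{t_L}$, $u_{t_R}$ and $\bar\phi_p/\|\bar\phi_p\|$. Then $1/\kappa_t$ and $1/\lambda_t$ are semialgebraic functions of $B_t$, and $1/\gamma_t$ is a semialgebraic function of $B_p$. Under the invariant measure their laws do not depend on the fixed vectors.

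The last two functions are positive almost everywhere, because the relevant vector is generically nonzero and the relevant matrices generically have full row rank. Also $\nu>0$ almost everywhere, since the first column of $B$, reshaped to $k_1\times k_2$, generically has full rank. Finally, $\zeta(B_t)>0$ almost surely by Lemma~\ref{lem:zero} and (A1). Only finitely many shapes of cores occur, so the claim and the density bound give a common exponent $s_0$ and the bound $CK$.

The vectors $u_{t_L},u_{t_R}$ do not depend on $B_t$, so by induction from the sites all $\lambda_t(x)$ are almost surely finite. Then $\phi_N\ne0$, and so every $\bar\phi_p\ne0$. As $\bar\phi_p$ does not depend on $B_p$, the conditional bounds follow from independence of the cores.
\end{proof}

\section{Convergence of the layerwise algorithm}

\subsection{Steering and probing}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
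We use induction, the case of a site being trivial. If $e_v\le1$, the same holds at the children. Put $w=B_v^\top(u_{v_L}\otimes u_{v_R})$ and define $\tilde w$ likewise. Then
\[
\|\tilde w-w\|\le\eta_v+e_{v_L}+e_{v_R}=\frac{e_v}{2\lambda_v}\le\frac{e_v}2\|w\| .
\]
This gives the last claim, and $\|\tilde u_v-u_v\|\le2\|\tilde w-w\|/\|w\|\le e_v$.

Let $L=B_v[u_{v_L}]$ and $\tilde L=\tilde B_v[\tilde u_{v_L}]$. Since $\|L-\tilde L\|\le\eta_v+e_{v_L}\le1/(2\lambda_v)$, we have $\tilde L\tilde L^+=I$ and $\|\tilde L^+\|\le2\lambda_v$. Therefore
\[
M_vS_v-I=L(M_{v_R}S_{v_R}-I)\tilde L^++(L-\tilde L)\tilde L^+
\]
has norm at most $e_v$. Finally, $\|S_v\|$ is at most the product of the numbers $2\lambda_t$ on the path from $v$ to $i(v)$. By~\eqref{eq:e} and $\eta_t\ge h$, this product is at most $e_v/h\le1/h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Given the background, $y$ has density $p_{\mathcal I}$ with respect to $\mu_0$, where $p_{\mathcal I}$ is evaluated at the directions of the $y_j$. In case (i), $\beta^4\le p_{\mathcal I}\le\beta^{-4}$. The number of trials is geometric with success probability $\bar p/\Lambda$, where $\bar p=\int p_{\mathcal I}\,d\mu\ge\beta^4$. So $U$ is conditionally independent of $(y,Y)$, with mean $1/\bar p$ and second moment at most $2/\bar p^2$. This also bounds the mean number of samples.

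In both cases $W$ has mean one given the background, and
\begin{equation}\label{eq:W}
\E[W^2\mid x,y,Y]\le C\Lambda\,\E[W\mid x,y,Y].
\end{equation}
Under the probability measure with density $W$, the background keeps its law, $y$ has conditional density at most $\beta^{-8}$ with respect to $\mu$, and $\xi$ keeps its conditional law given $x$.

Let $F$ be the multilinear form in $y$ obtained from $f$ by fixing the background. Then $Y'=\log|F(y)|+\xi$. Write $\|F\|_\mu=\|F\|_{L^2(\mu)}$. By (F3) for the lower tail and Markov's inequality for the upper tail,
\begin{equation}\label{eq:CW}
\int\log^2(|F|/\|F\|_\mu)\,d\mu\le C .
\end{equation}
Together with (A3), this gives
\begin{equation}\label{eq:H}
\big|H-\E_x\log\|F\|_\mu\big|\le C .
\end{equation}
Under $\mu$ the $y_j$ are independent, and their second moment matrices lie between $h^2I$ and $3h^{-2}I$. With $\|F\|_F$ the Frobenius norm of the coefficient tensor, we thus have
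\begin{equation}\label{eq:crude}
h^4\|F\|_F\le\|F\|_\mu\le9h^{-4}\|F\|_F,\qquad|f(x)|\le\|F\|_F\le R .
\end{equation}

(a) By~\eqref{eq:CW}, \eqref{eq:crude} and (A3),
\[
\E[W(Y'-H)^2]\le\E[W(Y'-\log R)^2]\le C(n+V+\log^2h).
\]
Apply Chebyshev's inequality and~\eqref{eq:W} to the sample means of $W$ and $W(Y'-H)$. Outside an event of the stated probability, the first is at least $\frac12$ and the second is at most $\frac12$ in absolute value. Dividing the second by the first gives $|\hat H-H|\le1$.

(b) By~\eqref{eq:Q},
\[
F(y)=c\;w^\top Q_t\,g,\qquad w=B_t^\top(M_1y_1\otimes M_2y_2),
\]
where $c>0$ and $Q_t$ depend only on the background. Here $g=B_{t'}^\top(M_3y_3\otimes M_4y_4)$ if $q=4$, $g=y_3$ if $q=3$, and $g=1$ if $q=2$.

Let $x$ be good. By Lemma~\ref{lem:steer}, no $S_j$ was replaced by zero and $\|\Pi_j-I\|\le\frac12$. Under $\mu$, the vector $M_jy_j$ has mean $\Pi_jz_j$ and covariance $\rho_j^2(\Pi_j\Pi_j^\top+M_jM_j^\top)$, which lies between $\rho_j^2I/4$ and $4\rho_j^2I$. Thus $I/16\preceq\int gg^\top d\mu\preceq16I$. Since $g$ and $w$ are independent and $\|Q_t\|\le1$,
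\[
\frac{c^2}{16\gamma_t^2}\int\|w\|^2d\mu\le\|F\|_\mu^2\le16c^2\int\|w\|^2d\mu .
\]
Split the second moments of $M_1y_1$ and $M_2y_2$ into mean and covariance. This writes $\int\|w\|^2d\mu$ as four nonnegative terms. The term with both means is $X_{a,b}^2$, and each other term is at most $C\rho^2$. As $\|\Pi_1a\|,\|\Pi_2b\|\ge\frac12$, one of the two mixed terms is at least $\nu(B_t)^2\rho^2/16$. Hence
\[
\big|\log\|F\|_\mu-\log c-\log(X_{a,b}+\rho)\big|\le C+\log\kappa_t+\log\gamma_t(x).
\]
If $x$ is not good, \eqref{eq:crude} gives $\big|\log\|F\|_\mu-\log\|F\|_F-\log\rho\big|\le C\log(1/h)$.

Set $c_t=\E_x[\mathbf 1_{\rm good}\log c+\mathbf 1_{\rm not\ good}\log\|F\|_F]$. These bounds show that $c_t$ is finite, and it does not depend on $(a,b,\rho)$. Taking expectations and using~\eqref{eq:good} and~\eqref{eq:H} proves (b).
\end{proof}

\subsection{Recovery of one core}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
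Two cores differ by at most $2$. For $C_1$ large we may therefore assume $4\sqrt r\,\kappa_t\delta\le1$. Put $e=e_{t_L}+e_{t_R}$. For good $x$ we have $\|\Pi_1\otimes\Pi_2-I\|\le2e$. By Lemma~\ref{lem:probe}(b), with $L=\log(CG_t)$,
\begin{equation}\label{eq:score}
\Big|\Psi(a,b)-Jc_t-\min_\rho\big[\log\rho+J\Delta(a,b,\rho)\big]\Big|\le JL .
\end{equation}

\emph{The minimum is small.} Take $r$ zero divisors attaining $\zeta(B_t)$ and round them to the nets. Each product vector moves by at most $2h$, so the rounded matrix has
\[
\sigma_r\ge1/\kappa_t-2h\sqrt r\ge1/(2\kappa_t).
\]
For each rounded pair and good $x$, $X_{a,b}\le2h+2e$. Choose the dyadic scale $\rho\in[\delta,2\delta)$, which lies in $[h,1]$. By Jensen's inequality,
\[
\Delta(a,b,\rho)\le\E_x\log(3+2e/\delta)\le s^{-1}\log(3^s+2^s)\le C .
\]
By~\eqref{eq:score}, the pairs $(a_i,b_i)$ and the matrix $Z$ chosen by the algorithm therefore satisfy
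\begin{equation}\label{eq:upper}
\max_i\Psi(a_i,b_i)-\log\sigma_r(Z)\le Jc_t+JL+\log(C\kappa_t\delta).
\end{equation}

\emph{One background serves all chosen pairs.} Let $\rho^{(i)}$ attain the minimum in~\eqref{eq:score} for $(a_i,b_i)$, and put $\Delta_i=\Delta(a_i,b_i,\rho^{(i)})$. By Markov's inequality, the good inputs with $\log(1+X_{a_i,b_i}/\rho^{(i)})>J\Delta_i$ have probability at most $1/J$. The union of these $r\le d^2$ events has probability at most $\frac14$. The events that $x$ is not good and that $e>4^{1/s}\delta$ also have probability at most $\frac14$ each.

Fix an $x$ outside all these events. By~\eqref{eq:score} and~\eqref{eq:upper}, for every $i$,
\[
X_{a_i,b_i}(x)\le\rho^{(i)}\exp(J\Delta_i)\le\exp\big(\Psi(a_i,b_i)-Jc_t+JL\big)\le C\kappa_t\delta\exp(2JL)\,\sigma_r(Z).
\]

\emph{Conclusion.} A unit vector $z\in\operatorname{range}Z$ is a combination of the columns with coefficients of $\ell_1$-norm at most $\sqrt r/\sigma_r(Z)$. Using the matrices $\Pi_1,\Pi_2$ of the fixed $x$,
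\[
\|B_t^\top z\|\le\|B_t^\top(\Pi_1\otimes\Pi_2)z\|+2e(x)\le C\kappa_t\delta\exp(2JL)\le CG_t^\ell\delta .
\]
This bounds $\|B_t^\top(I-\tilde B_t\tilde B_t^\top)\|=\sin\vartheta$, where $\vartheta$ is the largest principal angle between the two column spaces. For an orthogonal polar factor $A$ of $B_t^\top\tilde B_t$, we have $\|\tilde B_t-B_tA\|^2=2-2\cos\vartheta\le2\sin^2\vartheta$.
\end{proof}

\subsection{Accumulation over the layers}

Starting from $e_i=0$ at the sites, define $e_t$ by~\eqref{eq:e} with
\begin{equation}\label{eq:rec}
\eta_t=C_1G_t^\ell\delta_t,\qquad\delta_t=\big(h^s+\E_xe_{t_L}^s+\E_xe_{t_R}^s\big)^{1/s}.
\end{equation}
These quantities are gauge invariant functions of the target and do not depend on the samples. They are proportional to $h$, and $h\le\eta_t\le e_t(x)\le e_N(x)$. The worst node may have condition numbers polynomial in $n$, so we must bound their products along paths.

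\begin{lemma}\label{lem:path}
For every fixed $x$, we have $\E_\theta\,e_N(x)^s\le(CK)^Dh^s$.
\end{lemma}

\begin{proof}
By homogeneity take $h=1$. Recall that $\ell s=s_0/3$, and put
\[
w_t(x,y)=(2C_1)^s\big(\lambda_t(x)\,\kappa_t\,\gamma_t(y)\big)^{s_0/3}.
\]
Jensen's inequality gives $G_t^{\ell s}\le\E_{y\sim P}(\kappa_t\gamma_t(y))^{\ell s}$. Since $z\mapsto z^s$ is subadditive and all condition numbers are at least one,
\[
e_t(x)^s\le\E_{y\sim P}\,w_t(x,y)\cdot\Big(1+\sum_{v\in\{t_L,t_R\}}\big(e_v(x)^s+\E_{x'\sim P}\,e_v(x')^s\big)\Big).
\]
Iterating bounds $e_N(x)^s$ by at most $4^D$ terms. Each is an average of a product $\prod_{i=1}^jw_{t_i}(x^i,y^i)$, where $t_1=N$, each $t_{i+1}$ is a child of $t_i$, and $j\le D$. The joint law of the inputs $x^i,y^i$ does not depend on $\theta$, so by Tonelli's theorem we may fix them.

By H\"older's inequality, it now suffices to bound each of
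\[
\E_\theta\prod_i\kappa_{t_i}^{s_0},\qquad\E_\theta\prod_i\lambda_{t_i}(x^i)^{s_0},\qquad\E_\theta\prod_i\gamma_{t_i}(y^i)^{s_0}
\]
by $(CK)^j$. We use Lemma~\ref{lem:mom}. The factors of the first product are independent. In the second, $\lambda_{t_i}$ involves only cores in the subtree of $t_i$, so we integrate out $B_{t_1},B_{t_2},\dots$ in this order. In the third, $\gamma_{t_1}=1$, and for $i\ge2$ the factor $\gamma_{t_i}$ involves only $B_{t_{i-1}}$ and cores outside the subtree of $t_{i-1}$. Here we integrate out $B_{t_{j-1}},B_{t_{j-2}},\dots$ in this order. Each integration removes one factor at a cost of $CK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Forward propagation gives
\begin{equation}\label{eq:prod}
|f(x)|=R\prod_{t\in T}\|B_t^\top(u_{t_L}\otimes u_{t_R})\| .
\end{equation}
Hence $0\le\log(R/|f(x)|)\le\sum_t\log\lambda_t(x)$, and $\E_\theta V\le CKn^2$ by Lemma~\ref{lem:mom}. By Markov's inequality and Lemma~\ref{lem:path}, with probability at least $1-2\alpha/3$ the target satisfies
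\[
V\le CKn^2/\alpha,\qquad\E_xe_N^s\le(\Gamma h)^s,\qquad\text{where }\Gamma=\big(3(CK)^D/\alpha\big)^{1/s}.
\]
Fix such a target. Let $h$ be the largest power of $\frac12$ not exceeding $\varepsilon/(C\Gamma^2)$, with $C$ sufficiently large. Then $\eta_t\le\Gamma h\le\varepsilon$ for all $t$, and in particular every $G_t$ is finite. Moreover,
\[
P(e_N>\tfrac12)\le(2\Gamma h)^s\le(2\sqrt h)^s\le\frac1{4\log_2(1/h)} ,
\]
so~\eqref{eq:good} holds at every node.

The algorithm computes at most $Cnh^{-2d-1}$ estimates $\hat H$. Lemma~\ref{lem:probe}(a) applies to each, conditionally on the earlier batches. A batch size $m$ of the form~\eqref{eq:cost} thus makes all of them accurate to within $1$, except with probability $\alpha/6$.

On this event we show by induction that, in a suitable gauge of the target, $\|\tilde B_t-B_t\|\le\eta_t$ for all processed nodes. When $t$ is reached, all inner nodes in the subtrees of $v_1,\dots,v_q$ have been processed. Proposition~\ref{prop:core} with $\delta=\delta_t$ gives $\|\tilde B_t-B_tA\|\le\eta_t$. We apply the gauge $A$ at $t$. It alters only $B_t$ and the core of its parent, which has not been processed, and it leaves $|f|$ and~\eqref{eq:rec} unchanged. This completes the induction and shows $\dist(\theta,\tilde\theta)\le\varepsilon$.

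Each minimization runs over at most $(3/h)^{2d^3}$ matrices of bounded size. Each probe takes at most $Cn\Lambda$ operations on average. As $n\le2^D$, the expected total cost has a bound of the form~\eqref{eq:cost}. We stop the algorithm if it exceeds $6/\alpha$ times this bound, which has probability at most $\alpha/6$. The failure probabilities add up to at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Run the algorithm with accuracy $\varepsilon'$ and failure probability $\alpha/2$, and set $\tilde R=f(x^0)/\tilde\phi_N(x^0)$. Align the gauges, absorbing a possible sign into $\tilde R$, and apply Lemma~\ref{lem:steer} with all $\eta_t=\varepsilon'$. The resulting $e_N$ is at most the one defined by~\eqref{eq:rec} with $h=\varepsilon'$.

By Lemma~\ref{lem:path}, we can take $1/\varepsilon'$ of the form~\eqref{eq:cost} so that, except with probability $\alpha/2$, we have $e_N\le\varepsilon/(10n)$ at both $x$ and $x^0$. The signs $\tilde u_N$ and $u_N$ then agree at both inputs. Each factor in~\eqref{eq:prod} is reproduced with relative error at most $\varepsilon/(20n)$, so $|\tilde\phi_N/\phi_N-1|\le\varepsilon/10$ at both inputs. This gives the first claim and $|\tilde R/R-1|\le\varepsilon/2$. The second claim follows because $n\varepsilon'\le\varepsilon/2$.
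\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We may fix the internal randomness of the learner.

(a) The law of $\tau(\theta)$ is invariant under orthogonal maps at each site, so $\E_\theta\langle\tau(\theta),\Xi\rangle^2=d^{-n}$ for every unit tensor $\Xi$. Consider the run in which every answer is zero. Its queries and output are fixed. By Markov's inequality, some answer is inadmissible with probability at most $M\epsilon^{-2}d^{-n}$, and the output succeeds with probability at most $4d^{-n}$.

(b) For $z\in\{\pm1\}^n$ with $z_1=1$, let
\[
f_z(x)=\operatorname{Re}\prod_{j=1}^n(x_{j,1}+\mathrm iz_jx_{j,2}).
\]
Complex multiplication divided by $\sqrt2$ is an orthogonal core of bond dimension two. Completing its columns to $\chi$ orthonormal ones represents $f_z$ in our format. The $2^{n-1}$ coefficient tensors are mutually orthogonal.

Write $x_{j,1}+\mathrm ix_{j,2}=r_j\exp(\mathrm i\varphi_j)$, so that $f_z=\cos\langle z,\varphi\rangle\prod_jr_j$. The angles $\langle z,\varphi\rangle$ are uniform and pairwise independent modulo $2\pi$. For a query $\psi$, put
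\[
g(x,\vartheta)=\E_\xi\,\psi\Big(x,\ \sum_j\log r_j+\log|\cos\vartheta|+\xi\Big).
\]
The true answer is $\E g(x,\langle z,\varphi\rangle)$. We compare it with the default answer $\E g(x,\vartheta)$, where $\vartheta$ is uniform and independent of $x$.

Because $\xi$ is Gaussian, $|g(x,\vartheta)-g(x,\vartheta')|\le\min\{2,\,|\log|\cos\vartheta|-\log|\cos\vartheta'||\}$. Divide the circle into $k=\lceil2^{n/2}\rceil$ equal arcs $E_l$, and choose $\vartheta_l\in E_l$ with $\cos\vartheta_l\ne0$. Rounding the angle to these points changes either answer by at most $Ck^{-1/2}$. Indeed, angles within $Ck^{-1/2}$ of a zero of the cosine have probability $O(k^{-1/2})$, and on the remaining arcs $\log|\cos|$ has derivative $O(k^{1/2})$.

After rounding, the two answers differ by
\[
\sum_{l=1}^k\E\big[g(x,\vartheta_l)\,(\mathbf 1_{E_l}(\langle z,\varphi\rangle)-1/k)\big].
\]
For fixed $l$, the centered indicators are orthogonal as $z$ varies, and have squared norm at most $1/k$. By Bessel's inequality, the absolute value of the sum has mean at most $(k/2^{n-1})^{1/2}$ over $z$. The true and default answers therefore differ by at most $C2^{-n/4}$ on average.

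In the run with default answers, some answer is thus inadmissible for at most a fraction $CM\epsilon^{-1}2^{-n/4}$ of the targets. By orthogonality, the output of that run succeeds for at most four targets. This proves (b).
\end{proof}

\end{document}
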